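# SAMPLE BUDGETS FOR SINGLE- AND MULTI-AGENT LEARNING: A PROOF BY RANDOM GUESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery is needed to show that empirical maximization learns a sequential multi-agent policy? The existing proof builds a net for each agent, combines the nets into a cover of the value class, and establishes uniform convergence. We prove the same theorem without these steps. Guess the learned parameter uniformly at random, ignoring the data. The guess lands near that parameter with a probability $1/M$ that is the same for every sample. A one-line Chernoff estimate shows that a failing learner is exponentially unlikely to land near any fixed guess. Dividing the second probability by the first proves the theorem. The argument is self-contained, keeps the original assumptions, and gives slightly smaller constants. A short supplement removes the $\log K$ confidence cost for $K$ independent agents.

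## 1 INTRODUCTION

Why should the policy that does best on $n$ sampled prompts do nearly best on the whole distribution? Anonymous (2027), henceforth *the source*, answers this for single-agent (SARL) and multi-agent (MARL) sequential policies by giving explicit prompt budgets. We prefix its theorem numbers with S. We take as its main theorem the budget for $K$ history-dependent agents, Theorem S3.2. The single-agent budget (S3.1) is the case $K=1$, and the budgets for independent and misaligned subtasks (S3.3 and S3.6) follow from that case.

**Where the work lies.** A fixed bad policy rarely looks good on a random sample. The learned policy, however, depends on the sample and ranges over a continuum. The usual remedy is to discretize: construct a maximal separated set, show that it covers, count it by packing disjoint balls, and take a union bound. PAC-Bayes proofs avoid discretization, but they need an entropy inequality and a passage from a randomized policy back to the learned one. We ask: **can the estimate for a fixed policy be transferred to the learned policy directly?**

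**Contribution.** We make the transfer by computing one probability in two ways.

- **A short proof of the main theorem.** Appendix A proves Theorem 3.1, which implies Theorem S3.2 with its stated constants. The tools are the triangle inequality, Markov's inequality, the scaling of volume, and Fubini's theorem.
- **The remaining theorems.** The source's other four theorems follow in a few lines each (Corollaries 3.2 and 3.4; Proposition 3.5).
- **No confidence cost for independent agents.** The source leaves unsettled whether the $\log K$ term of Theorem S3.3 is needed. Proposition 3.3 removes it and keeps the leading constant.

**Scope and limitations.** The contribution is a proof, and its ingredients have precedents. In particular, the averaging step is an instance of an argument of Blanchard & Fleuret (2007), which we prove in place. Section 4 gives credits and identifies the steps saved. We do not revisit the source's regression examples or experiments.

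## 2 Preliminaries and Problem Formulation

### 2.1 Single- and Multi-Agent Formulation

On a prompt $x\sim\mathbb D$, agents $1,\dots,K$ take turns writing segments $y^{(1)},\dots,y^{(K)}$ over a finite vocabulary. Agent $i$ draws each token from $\pi_{\theta_i}(\cdot\mid s)$, where the state $s$ consists of the prompt and all earlier tokens. The joint parameter is $\theta=(\theta_1,\dots,\theta_K)\in\Theta=\prod_i\Theta_i$. SARL is the case $K=1$.

For a reward $R$ and independent prompts $x_1,\dots,x_n\sim\mathbb D$, set

$$f_\theta(x)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}R(x,y),\qquad J(\theta)=\mathbb E_x f_\theta(x),\qquad \widehat J_n(\theta)=\frac1n\sum_{j=1}^n f_\theta(x_j).$$

The learner returns any maximizer $\widehat\theta$ of $\widehat J_n$. As in the source, the kernels, the rewards, and the choice of $\widehat\theta$ are measurable.

**Task decomposition.** Subtasks are *dependent* when $R=K^{-1}\sum_i r_i(x,y^{(i)},y^{(<i)})$. They are *independent* when, in addition, neither $r_i$ nor the policy of agent $i$ uses the earlier segments $y^{(<i)}$. In that case each agent maximizes its own empirical value.

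### 2.2 Sample Complexity and Assumptions

The regret of $\theta$ is $\Delta(\theta)=\sup_\Theta J-J(\theta)$. A number $U$ is a *sufficient budget* if $\Pr[\Delta(\widehat\theta)>\varepsilon]\le\delta$ for every integer $n\ge U$. Regret never exceeds one, so we take $0<\varepsilon,\delta<1$. The assumptions are those of the source.

**Assumption 1 (Rewards).** *Both $R$ and the $r_i$ take values in $[0,1]$.*

**Assumption 2 (Parameters).** *Each $\Theta_i$ is a nonempty compact subset of $\{v\in\mathbb R^{d_i}:\|v\|_2\le B_i\}$.*

**Assumption 3 (Token sensitivity).** *For some $L_{\rm step}>0$, every agent $i$, every state $s$, and all $\theta_i,\theta_i'\in\Theta_i$,*

$$\|\pi_{\theta_i}(\cdot\mid s)-\pi_{\theta_i'}(\cdot\mid s)\|_1\le L_{\rm step}\|\theta_i-\theta_i'\|_2.$$

**Assumption 4 (Horizon).** *Agent $i$ writes at most $T_i$ tokens, where $T_i$ is a positive integer.*

Write $L_i=T_iL_{\rm step}$, $\widetilde d=\max_i d_i$, and $\gamma=\max_i L_iB_i$. The sets $\Theta_i$ need not be convex or have positive volume.

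## 3 Main Results

We state one tail bound and derive the source's budgets from it. Proofs appear in the appendices.

### 3.1 Sample Complexity Bounds for SARL and MARL

**Theorem 3.1 (Failure probability of empirical maximization).** *Under Assumptions 1–4, for any reward $R$ with values in $[0,1]$ and every $n\ge1$,*

$$\Pr[\Delta(\widehat\theta)>\varepsilon]\le M e^{-n\varepsilon^2/8},\qquad M:=\prod_{i=1}^K\left(1+\frac{4KL_iB_i}{\varepsilon}\right)^{d_i}.$$

Here $1/M$ is exactly the chance that a blind guess lands near $\widehat\theta$. The proof consists of justifying the line

$$\frac1M\Pr[\text{the learner fails}]=\Pr[\text{the learner fails and the guess lands near }\widehat\theta\,]\le e^{-n\varepsilon^2/8}.$$

For the equality, condition on the sample. For the inequality, condition on the guess. The guess appears only in the analysis, so the learner is unchanged.

**Corollary 3.2 (Theorems S3.1–S3.3).** *Under Assumptions 1–4, a sufficient budget for dependent subtasks is*

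$$U_{\rm D}(\varepsilon,\delta)=\frac8{\varepsilon^2}\left[\sum_{i=1}^K d_i\log\left(1+\frac{16KL_iB_i}{\varepsilon}\right)+\log\frac2\delta\right].$$

*At $K=1$ this is the SARL budget $U_{\rm S}$. A sufficient budget for independent subtasks is*

$$U_{\rm I}(\varepsilon,\delta)=\frac8{\varepsilon^2}\left[\widetilde d\log\left(1+\frac{16\gamma}{\varepsilon}\right)+\log\frac{2K}\delta\right].$$

**Proposition 3.3 (Independent subtasks without $\log K$).** *Under Assumptions 1–4, independent subtasks also have the sufficient budget*

$$U_{\rm I}'(\varepsilon,\delta)=\frac8{\varepsilon^2}\left[\widetilde d\log\left(1+\frac{4\gamma}{\varepsilon}\right)+\log\frac e\delta\right].$$

For $K\ge2$ we have $U_{\rm I}'<U_{\rm I}$. The saving is possible because the team's regret is an average, which can be small even when some agents miss the target.

### 3.2 Cost of Task Misalignment

**Corollary 3.4 (Theorem S3.6).** *Under Assumptions 1–4, suppose the agents train on independent subtasks with reward $\overline R$, and $\sup_{x,y}|R-\overline R|\le\alpha<\varepsilon/2$. Then $U_{\rm I}(\varepsilon-2\alpha,\delta)$ is a sufficient budget for regret $\varepsilon$ under $R$ within the same class. So is $U_{\rm I}'(\varepsilon-2\alpha,\delta)$.*

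### 3.3 Learning Errors in Stagewise Training

The first inequality in the proof of Theorem 3.1 also yields the source's propagation theorem. Let $\pi^0$ and $\widehat\pi$ be sequential policies. Define $e_i$ as the total variation distance between their conditional laws for segment $i$, averaged over a prompt and a history generated by $\pi^0$.

**Proposition 3.5 (Theorem S3.8).** *For dependent subtasks with $0\le r_i\le1$,*

$$|J(\widehat\pi)-J(\pi^0)|\le\min\left\{1,\ \sum_{i=1}^K\frac{K-i+1}{K}\,e_i\right\}.$$

*For independent subtasks, every weight can be replaced by $1/K$.*

## 4 Related Work

**Budgets for sequential agents.** Su & Wu (2026) state order-of-magnitude budgets for this problem. Their dependent budget has an extra factor $K^2$, and their independent budget is stated without $\log K$. The source gives the explicit budgets of Corollary 3.2. Our token-by-token estimate is the familiar accumulation of sequential errors (Ross & Bagnell, 2010), which the source proves using hybrid policies. We claim no novelty for it or for the deduction of Corollary 3.4.

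**Proofs by nets.** The simplest earlier route we know combines a Euclidean net (Vershynin, 2018, Corollary 4.2.13), concentration, and a union bound, as in Shapiro & Nemirovski (2005). One can trim it by comparing only bad candidates with a population optimum, as Kleywegt et al. (2002) do for finite classes. We borrow that comparison.

Even the trimmed proof must produce a maximal separated set, verify that it covers, and count it through disjoint balls before applying the union bound. Our proof shares its Lipschitz and fixed-parameter estimates. It replaces the rest with the probability that a uniform point of a ball falls in a given smaller ball.

**Proofs by averaging.** Using an integral in place of a union bound is the idea behind PAC-Bayes analysis (van Erven, 2014; Alquier, 2021). Li & Xu (2026) use it to bound the error of a deterministic predictor through the prior mass of a surrounding ball. Their one-shot bound is much more general than ours, and is stated with an unspecified constant and a $\log\log n$ term.

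The closest antecedent is the constant-volume case of "Occam's hammer" (Blanchard & Fleuret, 2007, Proposition 2 of the arXiv version). It uses Fubini's theorem to bound the expected fraction of bad elements in a data-dependent set. Our third step is that argument for a product of balls centered at $\widehat\theta$. We choose the bad events so that this fraction equals the indicator that the learner fails, which leaves nothing to derandomize.

Table 1: What each route needs beyond a Lipschitz estimate and concentration at a fixed parameter.

| Route | Auxiliary object | Further steps |
|---|---|---|
| The source | A net for each agent, then a cover of the value class | Existence and covering property of nets; packing count by volume; union bound; two-sided uniform convergence; conversion to regret |
| Trimmed net proof | A net of the bad parameters | Existence and covering property of the net; packing count by volume; union bound |
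| PAC-Bayes | A prior and a localized posterior | Fubini; entropy inequality; divergence from a volume ratio; return to the learned parameter |
| This paper | One uniform point | Volume ratio; Fubini |

## 5 Concluding Discussion

The source's budgets can be proved without discretizing the policy class or estimating all policy values at once. Each part of the budget comes from one step. The horizon enters through accumulated token errors, the factor $8/\varepsilon^2$ through one comparison with an optimal policy, and the dimension through the odds of a blind guess.

**Limitations and Future Work.** Like the source's results, ours count prompts, assume exact conditional values, and make no claim of minimality. The argument works at a single scale and retains the factor $\log(1/\varepsilon)$. Whether an equally short proof can recover the gains of multiscale methods is a natural next question.

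## AI USE STATEMENT

An AI model wrote this paper, including its proofs. The proofs have not been formally verified.

## A Proof of Theorem 3.1

**Step 1: Nearby parameters have nearby values.** Fix $x$ and $\theta,\theta'\in\Theta$. Pad segment $i$ to length $T_i$ with deterministic blank tokens, so that each position belongs to a fixed agent. Let $P_t,P_t'$ be the laws of the first $t$ tokens under $\theta,\theta'$, and let $p,p'$ be the kernels for token $t$. For a prefix $h$ and a token $a$,

$$(P_t-P_t')(h,a)=(P_{t-1}-P'_{t-1})(h)\,p'(a\mid h)+P_{t-1}(h)\,(p-p')(a\mid h).$$

Summing absolute values gives

$$\|P_t-P_t'\|_1\le\|P_{t-1}-P_{t-1}'\|_1+\mathbb E_{h\sim P_{t-1}}\|p(\cdot\mid h)-p'(\cdot\mid h)\|_1.\tag{A.1}$$

Each of agent $i$'s $T_i$ positions therefore adds at most $L_{\rm step}\|\theta_i-\theta_i'\|_2$ to the distance. Since $|R-\frac12|\le\frac12$,

$$|f_\theta(x)-f_{\theta'}(x)|\le\frac12\sum_iL_i\|\theta_i-\theta_i'\|_2.\tag{A.2}$$

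In particular, $J$ is continuous and has a maximizer $\theta^\star\in\Theta$.

Put $\rho_i=\varepsilon/(4KL_i)$. Say that a point $z\in\prod_i\mathbb R^{d_i}$ *hits* $\theta$ if $\|z_i-\theta_i\|_2\le\rho_i$ for all $i$. By (A.2), two parameters hit by the same point have values within $\sum_iL_i\rho_i=\varepsilon/4$ on every prompt.

**Step 2: A fixed guess rarely hits a failing learner.** Fix $z$, and let $E_z$ be the event that $\Delta(\widehat\theta)>\varepsilon$ and $z$ hits $\widehat\theta$. We show that $\Pr[E_z]\le e^{-n\varepsilon^2/8}$.

If $z$ hits no $\theta\in\Theta$ with $\Delta(\theta)>\varepsilon$, then $E_z$ is empty. Otherwise fix one such $\theta$, without reference to the sample. On $E_z$, the point $z$ hits both $\theta$ and $\widehat\theta$, so

$$\widehat J_n(\theta)\ge\widehat J_n(\widehat\theta)-\varepsilon/4\ge\widehat J_n(\theta^\star)-\varepsilon/4.$$

That is, $\sum_j u_j\ge-n\varepsilon/4$, where $u_j=f_\theta(x_j)-f_{\theta^\star}(x_j)$. The $u_j$ are i.i.d., lie in $[-1,1]$, and have mean below $-\varepsilon$. Apply Markov's inequality to $\exp(\frac\varepsilon2\sum_ju_j)$, and use $e^v\le1+v+v^2$ for $|v|\le1$:

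$$\Pr[E_z]\le e^{n\varepsilon^2/8}\left(\mathbb E\,e^{\varepsilon u_1/2}\right)^n\le e^{n\varepsilon^2/8}\left(1-\frac{\varepsilon^2}2+\frac{\varepsilon^2}4\right)^n\le e^{-n\varepsilon^2/8}.\tag{A.3}$$

**Step 3: Guess at random.** Independently of the sample, draw $Z$ uniformly from $\prod_i\{z_i:\|z_i\|_2\le B_i+\rho_i\}$. For any $\theta\in\Theta$, this set contains every point that hits $\theta$. Hence $Z$ hits $\theta$ with probability exactly $\prod_i(\rho_i/(B_i+\rho_i))^{d_i}=1/M$. Conditioning on the sample for the equality, and on $Z$ for the inequality,

$$\frac1M\Pr[\Delta(\widehat\theta)>\varepsilon]=\Pr[\Delta(\widehat\theta)>\varepsilon\text{ and }Z\text{ hits }\widehat\theta\,]\le e^{-n\varepsilon^2/8}.\qquad\square$$

*Measurability.* The last event is a Borel condition on $(Z,\widehat\theta)$, so Fubini's theorem applies. The parameter chosen in Step 2 serves only to bound the number $\Pr[E_z]$ and need not depend measurably on $z$.

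## B Proofs of the Remaining Results

### B.1 Proof of Corollary 3.2

If $n\ge U_{\rm D}$, then $n\varepsilon^2/8\ge\log M+\log(2/\delta)$, and Theorem 3.1 applies.

With independent subtasks, agent $i$ faces a single-agent problem with reward $r_i$. Let $\Delta_i$ be its regret in that problem. Because $\Theta$ is a product, $\Delta(\widehat\theta)=K^{-1}\sum_i\Delta_i$. Theorem 3.1 with one agent gives

$$\Pr[\Delta_i>\varepsilon]\le q:=(1+4\gamma/\varepsilon)^{\widetilde d}\,e^{-n\varepsilon^2/8}.$$

The average exceeds $\varepsilon$ only if some $\Delta_i$ does. This has probability at most $Kq$, which is below $\delta$ when $n\ge U_{\rm I}$. $\square$

### B.2 Proof of Proposition 3.3

In Appendix A, keep the radii $\rho_i$ and replace the condition $\Delta>\varepsilon$ by $\Delta>\varepsilon+s$, for any real $s$. The mean of $u_j$ is now below $-\varepsilon-s$, so (A.3) becomes

$$\Pr[E_z]\le e^{n\varepsilon^2/8}\exp\left(-\frac{n\varepsilon(\varepsilon+s)}2+\frac{n\varepsilon^2}4\right)=e^{-n\varepsilon^2/8}\,e^{-n\varepsilon s/2}.$$

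Step 3 is unchanged. Apply this to each agent separately, and set $W_i=\frac{n\varepsilon}2(\Delta_i-\varepsilon)$. Then $\Pr[W_i>w]\le qe^{-w}$ for every real $w$.

We pass to the average $\overline W=K^{-1}\sum_iW_i$ through a convex hinge function, a device found in Panchenko (2003). Markov's inequality and convexity give

$$\Pr[\Delta(\widehat\theta)>\varepsilon]=\Pr[\overline W>0]\le\mathbb E(1+\overline W)_+\le\frac1K\sum_i\mathbb E(1+W_i)_+\le\int_{-1}^\infty qe^{-w}\,dw=eq.$$

This is at most $\delta$ when $n\ge U_{\rm I}'$. The $W_i$ may be dependent, so the agents may share their prompts. $\square$

### B.3 Proof of Corollary 3.4

Replacing $\overline R$ by $R$ changes every policy's value by at most $\alpha$, and hence every regret by at most $2\alpha$. Apply Corollary 3.2 or Proposition 3.3 to $\overline R$ at accuracy $\varepsilon-2\alpha$. $\square$

### B.4 Proof of Proposition 3.5

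Inequality (A.1) holds for any two sequential laws. Apply it with whole segments in place of tokens, with $P$ generated by $\pi^0$ and $P'$ by $\widehat\pi$. Averaging over prompts and iterating gives

$$\tfrac12\,\mathbb E_x\|P_j-P_j'\|_1\le\sum_{i\le j}e_i.$$

The reward $r_j\in[0,1]$ depends only on the prompt and the first $j$ segments, so its two expectations differ by at most this sum. Averaging over $j$ gives $e_i$ the weight $(K-i+1)/K$.

With independent subtasks, the two expectations of $r_j$ involve only agent $j$'s laws given the prompt, so they differ by at most $e_j$. In both cases the returns lie in $[0,1]$, which gives the bound by one. $\square$
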